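\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mI}{\mathbb I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\fp}{\mathfrak p}
\newcommand{\e}{\mathrm e}
\newcommand{\dif}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\begin{document}

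\title[Hallucination rates for the Euler scheme]{Sharp hallucination rates for the Euler scheme in diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it Keywords:} Probability flow ODE, Euler scheme, large deviations, distance function}

\begin{abstract}
We study the probability that the Euler scheme for the probability flow ODE, run with the exact drift of a compactly supported distribution, returns a point at distance at least $\delta$ from the support. With $M$ equal steps, this probability is at most $\e^{-cM^2}$ if the distance function of the support has no critical value in $[\delta,\infty)$. If it has one above $\delta$, and small balls centered in the support have at least polynomial mass, the probability is $\e^{-\Theta(M^{2/3})}$. When the first critical value $r>\delta$ comes from a two-point bottleneck, as it does for every finite dataset with minimal separation $2r$, the exponent is asymptotic to $\frac{2\pi}{\sqrt3}(rM)^{2/3}$. For empirical measures we prove a product formula, accurate up to a power of the last noise level, on all time grids with bounded noise ratios, and we find an asymptotically optimal grid. Finally, for fixed $M$ and a fixed number of typical uniform points in $[0,1]^d$, the probability has order $d^{3/2-M}\log d$. This accounts for an observation of X.~Zhang that the scheme needs fewer steps in higher dimension.
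\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Background}

A sampling algorithm should return points that the target distribution could have produced. In diffusion generative models, an output far from the support of the data is called a hallucination. A typical example is a blend of two modes \cite{AMLK24}. Such outputs may come from errors in the learned drift, but they also come from the time discretization. This paper determines the size of the second effect.

Let $\mu_0$ be a probability measure on $\mR^d$ with compact support $S$ of diameter $K$, and let $\eta\sim\mu_0$. Zhang \cite{Zh24} samples from $\mu_0$ by solving the probability flow ODE
\begin{equation}\label{ODE}
\dot y_t=\frac{\cD_t(y_t)-y_t}{1-t},\qquad
\cD_t(x):=\frac{\mE\big[\eta\,\e^{-|x-t\eta|^2/(2(1-t)^2)}\big]}{\mE\big[\e^{-|x-t\eta|^2/(2(1-t)^2)}\big]},
\end{equation}
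from a standard normal initial value. Then $y_t$ has the law of $t\eta+(1-t)\xi$, where $\xi\sim N(0,\mI_d)$ is independent of $\eta$. On a grid $0=t_0<\cdots<t_M=1$ with $M\ge2$, the Euler scheme is
\begin{equation}\label{Eul}
Y_{k+1}=Y_k+\frac{t_{k+1}-t_k}{1-t_k}\big(\cD_{t_k}(Y_k)-Y_k\big),\qquad Y_0\sim N(0,\mI_d).
\end{equation}
This is the DDIM sampler \cite{SME21}. For an empirical measure and $t_k=k/M$, it is Algorithm 1 of \cite{Zh24} without the normalization of $Y_0$. Writing $d_S(x):=\dist(x,S)$, we study the failure probability
$$
\fp(\delta):=\mP\big(d_S(Y_M)\ge\delta\big),\qquad \delta>0.
$$

The experiments in \cite[Section 3]{Zh24} measure the distance from $Y_M$ to a dataset of $10^4$ uniform points in $[0,1]^d$. It becomes negligible after about $1000$ steps when $d=2$, and after only $3$ steps when $d\ge1000$. Zhang suggests that the spacing of the data is responsible and leaves a full explanation open. Global error bounds do not describe $\fp(\delta)$, since they decay only polynomially in $M$.

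\subsection{Main results}

Let $\cN(x)$ be the set of points of $S$ nearest to $x$. A point $x_*\notin S$ is {\it critical} if $x_*\in\conv\cN(x_*)$. Its {\it index} $j(x_*)\in\{1,\dots,d\}$ is the dimension of the smallest face of $\conv\cN(x_*)$ containing $x_*$. A critical point with exactly two nearest points is called a two-point bottleneck, and it has index $1$. Set
$$
r(\delta):=\min\big\{d_S(x_*):\ x_*\text{ is critical},\ d_S(x_*)\ge\delta\big\},\qquad\min\emptyset:=\infty.
$$
For lower bounds on $\fp(\delta)$ we use the following assumption.
\begin{enumerate}[{\bf (H)}]
\item For each $y\in S$ there is $C_y$ such that $\mu_0(B(y,\eps))\ge\eps^{C_y}$ for all $\eps\in(0,\frac12]$.
\end{enumerate}
We first consider power-law grids, as in \cite{KAAL22}. For $\alpha>0$, let
\begin{equation}\label{Grid}
t_k=1-\Big(1-\frac kM\Big)^{\alpha},\qquad q:=2\alpha+1,\qquad v:=M^{2\alpha/q},\qquad
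\kappa_\alpha:=\frac{\pi\alpha^{1/q}}{\sin(\pi/q)}.
\end{equation}

\begin{theorem}\label{Th1}
Let $\mu_0$ have compact support, fix $\alpha,\delta>0$, and use the grid \eqref{Grid}. Write $r=r(\delta)$.
\begin{enumerate}[(i)]
\item If $r=\infty$, then $\fp(\delta)\le\e^{-cM^{2\alpha}}$ for some $c>0$ and all large $M$.
\item If $r<\infty$, then
$$
\liminf_{M\to\infty}\frac{-\log\fp(\delta)}{v}\ge\kappa_\alpha r^{2/q}.
$$
\item If {\bf (H)} holds and $x_*$ is a critical point with $d_S(x_*)>\delta$, then
$$
\limsup_{M\to\infty}\frac{-\log\fp(\delta)}{v}\le\kappa_\alpha\, j(x_*)^{1-1/q}\,d_S(x_*)^{2/q}.
$$
\end{enumerate}
In particular, suppose that {\bf (H)} holds, $\delta<r<\infty$, and $r$ is attained at a critical point of index $1$. Then $-\log\fp(\delta)\sim\kappa_\alpha r^{2/q}v$. For equal steps this reads
\begin{equation}\label{Law}
\boxed{\ \fp(\delta)=\exp\Big(-\Big(\frac{2\pi}{\sqrt3}+o(1)\Big)(rM)^{2/3}\Big).\ }
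\end{equation}
\end{theorem}

\begin{remark}\label{Re1}
Suppose that $S$ is a finite union of at least two disjoint compact convex sets, with smallest gap $2r>2\delta$. A critical point has nearest points in two different pieces, so its distance to $S$ is at least $r$. The midpoint of a closest pair is a two-point bottleneck at distance $r$. Thus \eqref{Law} holds under {\bf (H)}. It holds in particular for every finitely supported distribution with at least two atoms, whatever the weights and the dimension.

Next let $S$ be a compact $C^2$ submanifold of positive dimension without boundary, let $\mu_0$ have a density on $S$ that is bounded below, and let $\delta$ be smaller than the reach. Then $\delta<r(\delta)<\infty$, because without critical points the isotopy lemma \cite{Gr93} would make $S$ contractible. Hence $-\log\fp(\delta)$ has exact order $M^{2/3}$ for equal steps.
\end{remark}

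\begin{remark}
The ODE itself does much better. Let $s=t/(1-t)$. Since $s^2d_S(\cD_t(y_t))^2$ is at most the conditional mean of $|\xi|^2$ given $t\eta+(1-t)\xi=y_t$, Jensen's and Markov's inequalities give
$$
\mP\big(d_S(\cD_t(y_t))\ge\delta\big)\le2^{d/2}\e^{-\delta^2s^2/4}.
$$
At $t=1-1/M$ the exponent has order $M^2$. Critical points therefore cause the Euler scheme to lose this Gaussian tail. The reason is that a bottleneck repels trajectories, and a step in which the ODE expands by a factor $\e^a$ expands only by $1+a$ in the scheme. The difference matters during the last $M^{2/3}$ steps or so.
\end{remark}

For empirical measures we can treat general grids. Let $s_k:=t_k/(1-t_k)$ for $k\le M-1$. We say that the grid has {\it ratio at most $Q$} if $1-t_k\le Q(1-t_{k+1})$ for all $k\le M-2$.

\begin{theorem}\label{Th2}
Let $\mu_0$ be the uniform measure on $N\ge2$ points with minimal separation $2r$, and let $\delta\in(0,r)$. Define
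$$
\Pi_k:=\prod_{l<k}\big(1+r^2s_l(s_{l+1}-s_l)\big),\qquad s:=s_{M-1}.
$$
\begin{enumerate}[(i)]
\item For each $Q>1$ there is $C=C(\mu_0,\delta,Q)$ such that, for every $M$ and every grid of ratio at most $Q$ with $s\ge C$,
$$
s^{-C}\,\Pi_{M-1}^{-1}\le\fp(\delta)\le s^{C}\,\Pi_{M-1}^{-1}.
$$
\item For every grid and every $k$ with $s_k\le s/2$, we have the dimension-free bound
$$
\fp(\delta)\le(2r/\delta)^{1/4}\,\e^{Ks_k\sqrt{2\log N}}\,\Pi_k^{-1}.
$$
\end{enumerate}
\end{theorem}

\begin{corollary}\label{Co1}
In the setting of Theorem \ref{Th2}, fix $Q>1$, and let $s\to\infty$ and $M/\log s\to\infty$. The supremum of $-\log\fp(\delta)$ over $M$-step grids with ratio at most $Q$ and $s_{M-1}=s$ is asymptotic to
$$
M\log\Big(1+\frac{r^2s^2}{2M}\Big).
$$
It is attained asymptotically by spacing the numbers $s_k^2$ equally, apart from $O(\log s)$ extra points.
\end{corollary}

The last theorem concerns the regime of the experiments in \cite{Zh24}, where $M$ is small and $d$ is large.

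\begin{theorem}\label{Th3}
Fix $N,M\ge2$ and $\delta,B>0$, and let $t_k=k/M$. There is $C=C(N,M,\delta,B)$ with the following property. If $\Delta\ge C$ and $\mu_0$ is uniform on points $a_1,\dots,a_N\in\mR^d$ with
\begin{equation}\label{Eq}
\big||a_i-a_j|^2-\Delta^2\big|\le B\Delta,\qquad i\ne j,
\end{equation}
then
$$
C^{-1}\Delta^{3-2M}\log\Delta\le\fp(\delta)\le C\Delta^{3-2M}\log\Delta.
$$
\end{theorem}

\begin{remark}
For independent uniform points in $[0,1]^d$, the variable $|a_i-a_j|^2$ has mean $d/6$ and variance $7d/180$. So \eqref{Eq} holds with $\Delta^2=d/6$ with probability at least $1-N^2/B^2$. For such datasets, $\fp(\delta)$ has order $d^{3/2-M}\log d$ as $d\to\infty$: each additional step gains a factor $d$.
\end{remark}

\subsection{Related works}

The terminal behavior of the exact flow is studied in \cite{WWMW25,BDK25,LZ25}. In particular, Liu and Zuazua \cite{LZ25} prove that almost every trajectory converges to the support. Critical points of $d_S$ appear there as the possible exceptional limits; see also \cite{BHLZ26}. The notion is classical \cite{Gr93}, and the infimum of the positive critical values is the weak feature size of Chazal and Lieutier \cite{CL05}. Capture of the exact flow by a data point is proved in \cite{WWMW25,BDK25,PHHD26}. Lemma \ref{Gap} below is a discrete capture criterion with a sharp threshold.

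For the discrete sampler, Li, Wei, Chi and Chen \cite{LWCC24} obtain a total variation bound of order $d/M$ up to logarithms, on a particular grid and with early stopping. As they do, we follow the density through Jacobian determinants. Li, Lin and Yu \cite{LLY26} bound the distance from the Euler output to a finite dataset in terms of the step size, under an assumption that excludes points near the decision boundaries. Those points are the subject of the present paper.

The closest works are \cite{AAH26} and \cite{Off}. Ashiq et al.\ \cite{AAH26} identify trapping near the midpoint of two modes as a mechanism for hallucination in DDIM. The preprint \cite{Off} studies the off-support mass of few-step samplers through large deviations for empty balls and an Euler barrier for symmetric modes. To our knowledge, the speed $M^{2\alpha/q}$, its constant, and matching bounds for general datasets are new.

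Two further ideas are borrowed. Our Lyapunov function is $-\log g_t$ for the function $g_t$ of \cite[Section 2.3]{Zh24}, and \eqref{L2} is a discrete form of the equation derived there. Section 5 uses the isoperimetric argument of Salmona et al.\ \cite{SBDD22}.

All results here are for the exact drift. When no critical point of index $1$ attains $r(\delta)$, we do not determine the constant in general; see Remark \ref{Sph}.

\subsection{Organization}

Section 2 develops the general estimates and proves Theorem \ref{Th1}. Section 3 applies them to finite datasets and proves Theorem \ref{Th2} and Corollary \ref{Co1}. Section 4 proves Theorem \ref{Th3}. Section 5 shows that, for disconnected supports, explicit higher-order steps and added noise do not improve the speed $v$.

\section{Proofs of the general estimates}

Throughout, $n:=M-1$ and $\cF:=\{d_S(Y_M)\ge\delta\}$. The positive constants $c,C$ may change from line to line. In Sections 2 and 3 they do not depend on $M$ or on $Y_0$.

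\subsection{The Euler scheme as an expanding map}

For $s\ge0$ and $u\in\mR^d$, define
$$
\ell(s,u):=-\log\int\e^{-|u-sy|^2/2}\mu_0(\dif y),\qquad
\nu_{s,u}(\dif y):=\e^{\ell(s,u)-|u-sy|^2/2}\mu_0(\dif y).
$$
Let $m(s,u)$ and $\Sigma(s,u)$ be the mean and covariance of the probability measure $\nu_{s,u}$, and let $V:=\tr\Sigma$. Then
\begin{equation}\label{Cov}
\nabla_um=s\Sigma,\qquad d_S(m)^2\le V\le K^2.
\end{equation}
Put
$$
U_k:=Y_k/(1-t_k),\qquad h_k:=s_{k+1}-s_k,\qquad b_k:=s_kh_k.
$$
A subscript $k$ on $\ell,\nu,m,\Sigma,V$ means evaluation at $(s_k,U_k)$. Since $\cD_{t_k}(Y_k)=m_k$ and $1+s_k=1/(1-t_k)$, the scheme \eqref{Eul} becomes
\begin{equation}\label{U}
\boxed{\ U_0=Y_0,\qquad U_{k+1}=U_k+h_km_k\quad(k<n),\qquad Y_M=m_n.\ }
\end{equation}
Note that $\ell_0=|U_0|^2/2$, $\sum_{l<k}b_l\le s_k^2/2$, and
\begin{equation}\label{Hull}
U_k-U_0\in s_k\conv S.
\end{equation}
If the grid has ratio at most $Q$, then $s_{k+1}\le2Q\max(s_k,1)$. The grid \eqref{Grid} has ratio at most $2^\alpha$.

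\begin{lemma}\label{Jac}
For $k\le n$, the map $U_0\mapsto U_k$ is a diffeomorphism of $\mR^d$ with Jacobian determinant
$$
J_k=\prod_{l<k}\det(\mI_d+b_l\Sigma_l)\ge\prod_{l<k}(1+b_lV_l).
$$
The density of $U_k$, evaluated along the trajectory, is $(2\pi)^{-d/2}\e^{-\ell_0}/J_k$.
\end{lemma}
\begin{proof}
By \eqref{Cov}, step $l$ has the symmetric differential $\mI_d+b_l\Sigma_l\ge\mI_d$. It is thus the gradient of a smooth strongly convex function, and so a diffeomorphism. For a positive semidefinite matrix $A$ we have $\det(\mI_d+A)\ge1+\tr A$. The last claim is the change of variables formula.
\end{proof}

By \eqref{Hull}, the ball $\{|U_0|\le s_n\}$ is mapped by $U_n$ into a ball of radius $(1+K)s_n$. Hence
\begin{equation}\label{Vol}
\fp(\delta)\le\mP(|U_0|>s_n)+Cs_n^d\exp\Big(-\inf_{\cF}(\ell_0+\log J_n)\Big).
\end{equation}

For $s>0$, let $\rho(s,u):=\sqrt{2\ell(s,u)}/s$, and write $\rho_k:=\rho(s_k,U_k)$.

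\begin{lemma}\label{Lya}
For all $s\ge0$ and $u\in\mR^d$,
\begin{equation}\label{L1}
|u-sm|^2+s^2V\le2\ell.
\end{equation}
Moreover,
\begin{align}
\ell_{k+1}-\ell_k&\le\tfrac12(s_{k+1}^2-s_k^2)V_k=(b_k+\tfrac12h_k^2)V_k,&&0\le k<n,\label{L2}\\
\rho_k^2-\rho_{k+1}^2&\ge(1-s_k^2/s_{k+1}^2)(\rho_k^2-V_k)\ge0,&&1\le k<n.\label{L3}
\end{align}
\end{lemma}
\begin{proof}
The Gibbs variational principle states that
$$
\ell(s,u)=\min_\nu\Big\{\frac12\int|u-sy|^2\nu(\dif y)+\KL(\nu|\mu_0)\Big\},
$$
with minimizer $\nu_{s,u}$. Thus $2\ell=|u-sm|^2+s^2V+2\KL(\nu_{s,u}|\mu_0)$, which gives \eqref{L1}. Now use $\nu_k$ as a competitor for $\ell_{k+1}$. Since $U_{k+1}-s_{k+1}m_k=U_k-s_km_k$, we get \eqref{L2}. Dividing by $s_{k+1}^2/2$ and rearranging gives \eqref{L3}.
\end{proof}

\subsection{Power-law grids}

In this subsection and the next, the grid is \eqref{Grid}. For fixed $A>0$, let $k_A$ be the first index with $s_k>A\sqrt v$. Since $s_n=M^\alpha-1$, for large $M$ we have $k_A<n$ and $s_{k_A}=O(\sqrt v)=o(s_n)$.

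\begin{lemma}\label{Sum}
Let $x_k:=(M-k)/v$. Then $s_{k+1}h_k\le Cx_k^{-q}$ for $k<n$. For each $\lambda>0$,
\begin{gather}
\lim_{M\to\infty}\frac1v\sum_{k<n}\log(1+\lambda b_k)=\int_0^\infty\log(1+\alpha\lambda x^{-q})\,\dif x=\kappa_\alpha\lambda^{1/q},\label{S1}\\
\lim_{A\to\infty}\limsup_{M\to\infty}\frac1v\sum_{k_A\le k<n}\log(1+\lambda b_k)=0.\label{S2}
\end{gather}
For fixed $A$, uniformly in $k<k_A$,
\begin{equation}\label{S3}
h_k=O(v^{-1/2}),\qquad b_k=\alpha(s_k/\sqrt v)^{2+1/\alpha}+o(1).
\end{equation}
\end{lemma}
\begin{proof}
With $i=M-k\ge2$, we have
$$
1+s_k=(M/i)^\alpha=\sqrt v\,x_k^{-\alpha},\qquad
h_k=(1+s_k)\big((1-1/i)^{-\alpha}-1\big)=\frac{\alpha x_k^{-\alpha-1}}{\sqrt v}\big(1+O(1/i)\big).
$$
This gives the first bound, and $b_k/(\alpha x_k^{-q})\to1$ uniformly for $x_k$ in compact subsets of $(0,\infty)$. The sum in \eqref{S1} is a Riemann sum of mesh $1/v$ with the decreasing integrable majorant $\log(1+C\lambda x^{-q})$, so it converges to the integral. Integration by parts gives
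$$
\int_0^\infty\log(1+x^{-q})\,\dif x=\int_0^\infty\frac{q\,\dif x}{1+x^q}=\frac{\pi}{\sin(\pi/q)},
$$
and \eqref{S1} follows by scaling. If $k\ge k_A$, then $x_k<A^{-1/\alpha}$, so the same majorant gives \eqref{S2}. If $k<k_A$, then $i\ge cv$, and \eqref{S3} follows from the formula for $h_k$.
\end{proof}

\subsection{The upper bound}

We first show that on $\cF$ the function $\rho$ cannot drop appreciably below $r(\delta)$ until the very end.

\begin{lemma}\label{Stay}
For each $R\in(0,r(\delta))$ there is $\theta>0$ such that, for large $M$, on $\cF$,
$$
\ell_k\ge R^2s_k^2/2\qquad\text{whenever } s_k<\theta s_n.
$$
\end{lemma}
\begin{proof}
{\it (Step 1).} For $x\in\mR^d$ and $\eps>0$,
$$
d_S(x)^2\le\rho(s,sx)^2\le(d_S(x)+\eps)^2-2s^{-2}\log\inf_{y\in S}\mu_0(B(y,\eps)).
$$
The infimum is positive by compactness. So $\rho(s,sx)\to d_S(x)$ locally uniformly as $s\to\infty$.

We claim that there are $s_*\ge1$ and $\eps_*>0$ such that
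\begin{equation}\label{Dis}
s\ge s_*,\quad\delta\le\rho(s,u)\le R\quad\Longrightarrow\quad\rho(s,u)^2-V(s,u)\ge\eps_*.
\end{equation}
Otherwise there is a sequence of pairs $(s,u)$ with $s\to\infty$, $\rho\in[\delta,R]$ and $\rho^2-V\to0$. Since $d_S(u/s)\le R$, we may assume that $u/s\to x$ and that $\nu_{s,u}\to\nu$ weakly. Then $d_S(x)=\lim\rho\in[\delta,R]$. By \eqref{L1},
$$
\int|u/s-y|^2\nu_{s,u}(\dif y)=|u/s-m|^2+V\le\rho^2.
$$
It follows that $\nu$ has mean $x$ and that $\int|x-y|^2\nu(\dif y)\le d_S(x)^2$. Hence $\nu$ is carried by $\cN(x)$, and $x$ is critical. This contradicts $R<r(\delta)$.

{\it (Step 2).} On $\cF$ we have $\rho_n^2\ge V_n\ge\delta^2$. By \eqref{L3}, $\rho_k\ge\delta$ for all $k\ge1$. Suppose that $\rho_k<R$, and let $k'$ be the first index $\ge k$ with $s_{k'}\ge s_*$. By \eqref{L3} and \eqref{Dis}, with $Q=2^\alpha$,
$$
R^2\ge\eps_*\sum_{k'\le l<n}\Big(1-\frac{s_l}{s_{l+1}}\Big)\ge\frac{\eps_*}{2Q}\log\frac{s_n}{s_{k'}}.
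$$
Thus $s_{k'}\ge\theta s_n$ with $\theta:=\e^{-2QR^2/\eps_*}$. Since $s_{k'}\le\max(s_k,2Qs_*)$, this forces $s_k\ge\theta s_n$ when $M$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}(i)]
Apply Lemma \ref{Stay} with $R=K+1$, and let $k$ be the last index with $s_k<\theta s_n$. Then $s_k\ge cM^\alpha$. By \eqref{Hull}, $\sqrt{2\ell_k}\le|U_0|+Ks_k$. Therefore $|U_0|\ge cM^\alpha$ on $\cF$, and the Gaussian tail bound gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}(ii)]
A failing trajectory must make $\ell_k$ large. It can do so through its initial value or through the variances $V_k$, and we have to show that no combination is cheaper than keeping $V_k\approx r^2$. We do this with a concave potential.

Fix $R\in(0,r)$ and $A>0$. The function $\varphi(a):=a^{-1}\log(1+a)$, with $\varphi(0)=1$, is decreasing and Lipschitz on $[0,\infty)$. Define
$$
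a(w):=2\alpha w\,\big(\sqrt{2w}/R\big)^{1/\alpha},\qquad\Phi(w):=\int_0^w\varphi(a(w'))\,\dif w'.
$$
Then $\Phi$ is increasing and concave, and $\Phi'\le1$.

Let $w_k:=\ell_k/v$ and $z_k:=s_k/\sqrt v$. By \eqref{L1} and Lemma \ref{Stay}, for large $M$ we have on $\cF$
$$
z_k^2V_k\le2w_k,\qquad z_k\le\sqrt{2w_k}/R,\qquad k\le k_A.
$$
Together with \eqref{S3}, this gives $b_kV_k\le a(w_k)+o(1)$ for $k<k_A$. Here and below the error terms are uniform on $\cF$. Hence
$$
\log(1+b_kV_k)=\varphi(b_kV_k)\,b_kV_k\ge\big(\Phi'(w_k)-o(1)\big)b_kV_k.
$$
On the other hand, concavity and \eqref{L2} give
$$
v\big(\Phi(w_{k+1})-\Phi(w_k)\big)\le\Phi'(w_k)(\ell_{k+1}-\ell_k)\le\Phi'(w_k)b_kV_k+K^2h_k^2/2.
$$
We have $\sum_{k<k_A}b_kV_k=O(v)$ and, by \eqref{S3}, $\sum_{k<k_A}h_k^2=O(1)$. Sum over $k<k_A$ and use $\ell_0\ge v\Phi(w_0)$. By Lemma \ref{Jac},
$$
\ell_0+\log J_n\ge v\Phi(w_{k_A})-o(v)\ge v\Phi(R^2A^2/2)-o(v)\quad\text{on }\cF.
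$$
Since $s_n^2/v\to\infty$, estimate \eqref{Vol} shows that the lower limit in (ii) is at least $\Phi(R^2A^2/2)$.

Finally, substitute $w=R^2x^{-2\alpha}/2$. Then $a(w)=\alpha R^2x^{-q}=|\dif w/\dif x|$, and so
$$
\Phi(\infty)=\int_0^\infty\log(1+\alpha R^2x^{-q})\,\dif x=\kappa_\alpha R^{2/q}.
$$
Letting $A\to\infty$ and then $R\uparrow r$ completes the proof.
\end{proof}

\subsection{The lower bound}

Let $x_*$ be a critical point with $R:=d_S(x_*)>\delta$. Translating the data by $-x_*$ replaces $U_k$ by $U_k-s_kx_*$ and leaves $\fp(\delta)$ unchanged. So we assume $x_*=0$. Then $R\le|y|\le K$ on $S$. Define
$$
\Lambda_s(u):=\log\int\exp\big(s\langle u,y\rangle-s^2(|y|^2-R^2)/2\big)\mu_0(\dif y).
$$
This function is convex, with $\nabla\Lambda_s(u)=s\,m(s,u)$ and $\Lambda_s(0)\le0$.

We construct failing trajectories by prescribing where they end. Add one auxiliary step to \eqref{U}, and set
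$$
s_{n+1}:=2s_n,\qquad U_{n+1}:=U_n+s_nm_n,\qquad\cA:=\{|U_{n+1}|\le1\}.
$$

\begin{lemma}\label{Back}
Consider any grid of ratio at most $Q$ with $s_n\ge3$. Suppose that $\omega\ge1$ and that $\Lambda_s(u)\ge-\omega$ for all $s\le s_n$ and $|u|\le1+2Ks_n$. Then, with $C=C(d,K,Q)$,
\begin{equation}\label{B1}
\max_{k\le n}|U_k|\le C\sqrt{\omega\log s_n},\qquad|Y_M|\le C\sqrt{\omega\log s_n}/s_n\qquad\text{on }\cA,
\end{equation}
and
\begin{equation}\label{B2}
\mP(\cA)\ge s_n^{-C\omega}\big/\sup\nolimits_{\cA}J_n.
\end{equation}
\end{lemma}
\begin{proof}
Since $|m_k|\le K$, we have $|U_k|\le1+2Ks_n$ on $\cA$. Convexity gives
$$
s_k\langle U_k,m_k\rangle\ge\Lambda_{s_k}(U_k)-\Lambda_{s_k}(0)\ge-\omega.
$$
If $k\le n$ and $s_k\ge1$, it follows that
$$
|U_k|^2\le|U_{k+1}|^2+2\omega h_k/s_k\le|U_{k+1}|^2+4Q\omega\log(s_{k+1}/s_k).
$$
Summing bounds $|U_k|$ for these indices. The steps with $s_k<1$ move the trajectory by at most $2QK$ in total. This proves the first bound in \eqref{B1}. The second follows from $Y_M=(U_{n+1}-U_n)/s_n$.

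Lemma \ref{Jac} also applies to the auxiliary step, whose Jacobian determinant is at most $(1+K^2s_n^2)^d$. Integrating the density of $U_{n+1}$ over the unit ball and using $\ell_0\le C\omega\log s_n$, we obtain \eqref{B2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}(iii)]
{\it (Step 1).} Write $0$ as a convex combination of finitely many points $y_i\in\cN(0)$. Given $u$, choose $i$ with $\langle u,y_i\rangle\ge0$, and let $\eps=(2+s+|u|)^{-2}$. On $B(y_i,\eps)$, the exponent in the definition of $\Lambda_s(u)$ is at least $-R-2$. By {\bf (H)},
$$
\Lambda_s(u)\ge-C\log(2+s+|u|).
$$
So Lemma \ref{Back} applies with $\omega=C\log M$. On $\cA$ we have $|U_k|\le C\log M$ and $Y_M\to0$ uniformly. Hence $\cA\subset\cF$ for large $M$, and
\begin{equation}\label{B3}
-\log\fp(\delta)\le\sup\nolimits_{\cA}\log J_n+C(\log M)^2.
\end{equation}

{\it (Step 2).} Let $H$ be the linear span of the smallest face of $\conv\cN(0)$ containing $0$. Its dimension is $j:=j(0)$. Fix $A>0$, and put
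$$
\psi(y):=|y|^2-R^2+\dist(y,H)^2,\qquad\bar\nu:=\frac1{s_{k_A}}\sum_{k<k_A}h_k\nu_k.
$$
We claim that $\int\psi\,\dif\bar\nu\to0$ uniformly on $\cA$.

The mean of $\bar\nu$ is $(U_{k_A}-U_0)/s_{k_A}$, which tends to $0$. Moreover,
$$
0\le\KL(\nu_k|\mu_0)=s_k\langle U_k,m_k\rangle-\frac{s_k^2}2\int(|y|^2-R^2)\,\dif\nu_k-\Lambda_{s_k}(U_k).
$$
Thus $\int(|y|^2-R^2)\,\dif\nu_k\le C(\log M)/s_k$ when $s_k\ge1$, and so
$$
\int(|y|^2-R^2)\,\dif\bar\nu\le C(\log M)^2/s_{k_A}\to0.
$$
Take any sequence of trajectories in $\cA$ with $M\to\infty$. Every weak limit point of $\bar\nu$ is carried by $\cN(0)$ and has mean $0$. A probability measure on a compact convex set is carried by the smallest face containing its mean. So the limit is carried by $\cN(0)\cap H$, where $\psi=0$. This proves the claim.

{\it (Step 3).} Apply Hadamard's inequality in an orthonormal basis whose first $j$ vectors span $H$. By concavity of the logarithm,
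\begin{align*}
\log\det(\mI_d+b_k\Sigma_k)&\le j\log\Big(1+\frac{b_k}j\int|y|^2\dif\nu_k\Big)+b_k\int\dist(y,H)^2\dif\nu_k\\
&\le j\log(1+b_kR^2/j)+b_k\int\psi\,\dif\nu_k.
\end{align*}
By Step 2, $\sum_{k<k_A}b_k\int\psi\,\dif\nu_k\le s_{k_A}^2\int\psi\,\dif\bar\nu=o(v)$. Therefore, on $\cA$,
$$
\log J_n\le j\sum_{k<n}\log(1+b_kR^2/j)+d\sum_{k_A\le k<n}\log(1+K^2b_k)+o(v).
$$
Insert this in \eqref{B3}, divide by $v$, and let $M\to\infty$ and then $A\to\infty$. By \eqref{S1} and \eqref{S2}, the upper limit is at most $j\kappa_\alpha(R^2/j)^{1/q}$, as required.
\end{proof}

\begin{remark}\label{Sph}
The constant in (iii) is attained for every index $j$. Let $\mu_0$ be uniform on the sphere of radius $r>\delta$ centered at $0$ in $\mR^j\times\{0\}$, and let $u'$ be the projection of $u$ to that subspace. Then $m(s,u)$ is a nonnegative multiple of $u'$, and $|m(s,u)|\to r$ as $s|u'|\to\infty$. So $|U_k'|$ is nondecreasing, and $s_n|U_n'|\le C$ on $\cF$. For $k<k_A$ it follows that $s_k|U_k'|\to0$, so $\Sigma_k$ tends to $r^2/j$ times the projection. Now \eqref{Vol} and Lemma \ref{Sum} show that (iii) is an equality.
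\end{remark}

\section{Application to diffusion generative models}

In this section $\mu_0$ is uniform on $a_1,\dots,a_N$, and $2r=\min_{i\ne j}|a_i-a_j|$. The weights $p_i^k:=\nu_k(\{a_i\})$ are proportional to $\exp(s_kG_i^k)$, where
\begin{equation}\label{G}
G^k_i:=\langle U_k,a_i\rangle-s_k|a_i|^2/2,\qquad
G_i^{k+1}=G_i^k+h_k\big(\langle m_k,a_i\rangle-|a_i|^2/2\big).
\end{equation}
The next lemma says that the scheme is captured by a data point as soon as the variance falls below $r^2$. It needs no restriction on the step sizes.

\begin{lemma}\label{Gap}
If $V_k=\varrho^2$ with $0\le\varrho<r$ for some $k<n$, then
$$
d_S(Y_M)\le2r\exp\big(-2r(r-\varrho)s_n(s_n-s_k)\big).
$$
Consequently, if $\delta<r$ and $\lambda:=\log(2r/\delta)$, then on $\cF$,
\begin{equation}\label{G1}
V_k\ge r^2-\frac{\lambda}{s_n(s_n-s_k)},\qquad k<n.
\end{equation}
\end{lemma}
\begin{proof}
Number the points so that $p_1^k$ is the largest weight. Since
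$$
V_k=\frac12\sum_{i,j}p_i^kp_j^k|a_i-a_j|^2\ge2r^2(1-p_1^k),
$$
we have $p_1^k>1/2$. In particular $k\ge1$. Put $d_i:=|a_i-a_1|$ and $e_l:=\sum_ip_i^ld_i$. By the Cauchy--Schwarz inequality, $e_k^2\le\frac12\sum_ip_i^kd_i^2$. The map $y\mapsto|y-a_1|$ is $1$-Lipschitz, so
$$
V_k\ge\sum_ip_i^kd_i^2-e_k^2\ge e_k^2.
$$
Thus $e_k\le\varrho$. Observe that
\begin{equation}\label{G2}
e_l\le\varrho\quad\Longleftrightarrow\quad\sum_{i\ne1}\frac{p_i^l}{p_1^l}(d_i-\varrho)\le\varrho.
\end{equation}

Suppose that at some step $l<n$ we have $e_l\le\varrho$ and $G_1^l\ge G_i^l$ for all $i$. Then $|m_l-a_1|\le\varrho$. By \eqref{G}, for $i\ne1$ the gap $G_1-G_i$ increases in this step by
$$
h_l\big(d_i^2/2-\langle m_l-a_1,a_i-a_1\rangle\big)\ge h_ld_i(d_i/2-\varrho)\ge2r(r-\varrho)h_l.
$$
So all ratios $p_i/p_1=\exp(-s(G_1-G_i))$ decrease, and $e_{l+1}\le\varrho$ by \eqref{G2}. Induction from $l=k$ gives
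$$
p_i^n/p_1^n\le(p_i^k/p_1^k)\exp\big(-2r(r-\varrho)s_n(s_n-s_k)\big),\qquad i\ne1.
$$
Multiply by $d_i$ and sum. Since $d_S(Y_M)\le e_n$ and $e_k/p_1^k\le2r$, the first claim follows. Then \eqref{G1} follows from $r^2-\varrho^2\le2r(r-\varrho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
{\it (Step 1).} We prove the upper bounds. By Lemma \ref{Jac} and \eqref{G1}, on $\cF$ we have
$$
\log J_k\ge\log\Pi_k-E_k,\qquad E_k:=\sum_{l<k}b_l\min\Big\{r^2,\frac{\lambda}{s_n(s_n-s_l)}\Big\}.
$$
By \eqref{Hull}, $|U_0|\ge\dist(U_k,s_k\conv S)$. Integrating the density of $U_k$ over the image of $\cF$ gives
\begin{equation}\label{W}
\fp(\delta)\le\frac{\e^{E_k}W_k}{\Pi_k},\qquad W_k:=(2\pi)^{-d/2}\int_{\mR^d}\e^{-\dist(u,s_k\conv S)^2/2}\,\dif u.
\end{equation}
For $k=n$ and large $s_n$, we have $W_n\le Cs_n^d$ and
$$
E_n\le\int_0^{s_n}\min\Big\{r^2s_n,\frac\lambda{s_n-x}\Big\}\dif x\le C\log s_n.
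$$
This proves the upper bound in (i).

If $s_k\le s_n/2$, then $E_k\le\lambda s_k^2/s_n^2\le\lambda/4$. Vitale's inequality \cite{Vi96} states that, for a compact set $T\subset\mR^d$ and $\xi\sim N(0,\mI_d)$,
$$
\mE\exp\sup_{y\in T}\big(\langle\xi,y\rangle-|y|^2/2\big)\le\exp\mE\sup_{y\in T}\langle\xi,y\rangle.
$$
For $T=s_k\conv S$, the left side is $W_k$, and the right side is at most $\exp(Ks_k\sqrt{2\log N})$. So \eqref{W} gives (ii).

{\it (Step 2).} We prove the lower bound in (i). Translate so that a closest pair is $\pm a$, with $|a|=r$. Every other data point $y$ satisfies
$$
2|y|^2+2r^2=|y-a|^2+|y+a|^2\ge8r^2,
$$
that is, $|y|^2\ge3r^2$. Thus $0$ is critical with $R=r$. One of $\langle u,\pm a\rangle$ is nonnegative, so $\Lambda_s(u)\ge-\log N$. Apply Lemma \ref{Back} with $\omega=1+\log N$. For large $s_n$ we get $\cA\subset\cF$, and it remains to show that $J_n\le s_n^C\Pi_n$ on $\cA$.

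A data point $y\ne\pm a$ has weight at most $\exp(Ks_k|U_k|-r^2s_k^2)$. By \eqref{B1}, there is $C_1$ such that this is at most $\e^{-r^2s_k^2/2}$ whenever $s_k\ge C_1\sqrt{\log s_n}$. For these $k$, the matrix $\Sigma_k$ is bounded by $a\otimes a$ plus a positive semidefinite matrix of trace at most $NK^2\e^{-r^2s_k^2/2}$. Hence
$$
\log\det(\mI_d+b_k\Sigma_k)\le\log(1+r^2b_k)+NK^2b_k\e^{-r^2s_k^2/2}.
$$
The last terms have a bounded sum, because the grid has ratio at most $Q$. The remaining steps contribute at most $K^2\sum b_k\le C\log s_n$ to $\log J_n$. The proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Co1}]
Let $I:=M\log(1+r^2s^2/(2M))$. Since $I\ge c\min(M,s^2)$, we have $I/\log s\to\infty$. By Theorem \ref{Th2}(i), it suffices to optimize $\log\Pi_n$. As $\sum_{k<n}b_k\le s^2/2$, Jensen's inequality gives $\log\Pi_n\le I$.

Conversely, take the points $s\sqrt{k/M'}$, $0\le k\le M'$. For them $b_k\ge\sqrt{k/(k+1)}\,s^2/(2M')$. By concavity, the logarithm of their product is at least
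$$
\sum_{k<M'}\sqrt{\frac k{k+1}}\,\log\Big(1+\frac{r^2s^2}{2M'}\Big),
$$
which is $(1-o(1))I$ if $M'/M\to1$. Inserting a point into the grid does not decrease the product. Insert all the points $Q^i-1<s$, $i\ge1$, so that the ratio is at most $Q$. There are $O(\log s)$ of them. We may therefore take $M'=M-O(\log s)$ and add arbitrary further points to reach exactly $M$ steps.
\end{proof}

\section{Application to high-dimensional datasets}

\begin{proof}[Proof of Theorem \ref{Th3}]
Here the constants depend only on $N,M,\delta,B$, and $\Delta$ is large.

{\it (Step 1).} Adding a multiple of $(1,\dots,1)$ to $G^k$ does not change $p^k$, so we work modulo such vectors. Up to a term independent of $i$,
$$
\langle m_k,a_i\rangle-|a_i|^2/2=-\frac12\sum_jp_j^k|a_i-a_j|^2.
$$
By \eqref{Eq}, the recursion \eqref{G} thus takes the form
\begin{equation}\label{R}
G^{k+1}=G^k+h_k\big(\tfrac12\Delta^2p^k+\Xi p^k\big),\qquad p^k_i=\frac{\exp(s_kG_i^k)}{\sum_j\exp(s_kG_j^k)},
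\end{equation}
where $\Xi$ is a fixed matrix with $|\Xi_{ij}|\le B\Delta/2$.

Since $p^0$ is uniform, the vector $(G_i^1-G_N^1)_{i<N}$ is Gaussian with mean $O(\Delta)$. Its covariance is
$$
\langle a_i-a_N,a_j-a_N\rangle=\tfrac12\Delta^2(1+\mathbf 1_{i=j})+O(\Delta).
$$
So on the quotient space, the density of $G^1/\Delta$ is at most $C\e^{-c|x|^2}$ and is bounded below on bounded sets, uniformly in $\Delta$.

{\it (Step 2).} On $\cF$, at least two weights $p_i^n,p_j^n$ are $\ge c/\Delta$. Then $G_i^n$ and $G_j^n$ are both within $C\log\Delta$ of $\max_lG_l^n$. Let $\cF_{ij}$ be the set of values of $G^1$ with this last property. We claim that on $\cF_{ij}$,
\begin{equation}\label{Tie}
\max_lG_l^k-\min(G_i^k,G_j^k)\le C/\Delta,\qquad1\le k<n.
\end{equation}
We use backward induction. Suppose that $G_i^{k+1}\ge\max_lG_l^{k+1}-\Delta$, and let $l$ maximize $G_l^k$. By \eqref{R},
$$
\Delta\ge G_l^{k+1}-G_i^{k+1}\ge h_k\big(\tfrac12\Delta^2(p_l^k-p_i^k)-B\Delta\big).
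$$
Hence $p_l^k-p_i^k\le C/\Delta$. As $p_l^k\ge1/N$, this gives $G_l^k-G_i^k\le C/\Delta$. The same argument applies to $j$, and \eqref{Tie} follows.

{\it (Step 3).} Let $\zeta\in\mR^N$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Take two points of $\cF_{ij}$ with $\tilde G^1-G^1=\tau_1\zeta$. We show by induction that
\begin{equation}\label{Sec}
\tilde G^k-G^k=\tau_k\big(\zeta+O(1/\Delta)\big),\qquad|\tau_k|\ge c\Delta^{2(k-1)}|\tau_1|,\qquad1\le k\le n.
\end{equation}
Assume this for some $k<n$. By \eqref{Tie}, we have $|\tau_k|\le C/\Delta$, $p_i^k-p_j^k=O(1/\Delta)$ and $p_i^k\ge1/(2N)$. Taylor's formula gives
\begin{align*}
\tilde p^k-p^k&=s_k\big(\diag p^k-p^k\otimes p^k\big)(\tilde G^k-G^k)+O(\tau_k^2)\\
&=s_k\tau_k\big(p_i^k\zeta+O(1/\Delta)\big).
\end{align*}
By \eqref{R}, we obtain \eqref{Sec} at step $k+1$ with $\tau_{k+1}=\frac12b_k\Delta^2p_i^k\tau_k$.

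At the last step, $|\tau_n|\le C\log\Delta$. So $\cF_{ij}$ meets each line parallel to $\zeta$ in a set of diameter at most $C\Delta^{-2(n-1)}\log\Delta$. By Step 1 and Fubini's theorem, its probability is at most $C\Delta^{1-2n}\log\Delta$. Since $1-2n=3-2M$, summing over pairs proves the upper bound.

{\it (Step 4).} For the lower bound, take $G^1=(\tau,0,g_3,\dots,g_N)$ with $g_l\in[-2\Delta,-\Delta]$. By \eqref{R}, the coordinates $l\ge3$ stay at least $\Delta$ below the maximum. Their weights are therefore at most $\e^{-c\Delta}$ at all steps $k\ge1$.

Let $f(\tau):=G_1^n-G_2^n$. Each step of \eqref{R} is $C\Delta^2$-Lipschitz, so $f$ is $C\Delta^{2(n-1)}$-Lipschitz. If $G_1^k-G_2^k\ge1$, then $p_1^k-p_2^k\ge c$, and this gap increases at the next step. Hence $f(1)\ge1$, and likewise $f(-1)\le-1$. So $f$ has a zero in $[-1,1]$. Around it there is an interval of length $c\Delta^{-2(n-1)}\log\Delta$ on which $s_n|f|\le\frac12\log\Delta$.

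On this interval, $\min(p_1^n,p_2^n)\ge\Delta^{-1/2}/3$. Thus $Y_M$ is exponentially close to a point of the segment $[a_1,a_2]$ at distance at least $c\sqrt\Delta$ from both ends. By \eqref{Eq}, the other data points are at distance at least $\Delta/3$ from that segment. So $d_S(Y_M)\ge\delta$. By Step 1, these values of $G^1$ have probability at least $c\Delta^{1-2n}\log\Delta$.
\end{proof}

\section{Application to other samplers}

One may hope to recover the Gaussian tail by using a higher-order method or by adding noise. On the grid \eqref{Grid}, consider an explicit scheme with a fixed number $p$ of stages:
\begin{align*}
m_{k,i}&=m\Big(s_{k,i},\ U_k+h_k\sum_{l<i}\beta_{k,i,l}\,m_{k,l}\Big),\qquad i=1,\dots,p,\\
U_{k+1}&=\lambda_kU_k+h_k\sum_{i\le p}\beta_{k,i}\,m_{k,i}+\vartheta_k\xi_k,\qquad k<n.
\end{align*}
Its output is $\hat Y:=m(s_n,U_n)$. Here $U_0,\xi_0,\xi_1,\dots$ are independent standard normal vectors. The coefficients are deterministic, with $s_{k,i}\in[0,s_{k+1}]$, $|\lambda_k|,|\vartheta_k|\le1$, and all $\beta$'s bounded in absolute value by a constant $B$.

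This class contains the explicit Runge--Kutta methods for $\dif U/\dif s=m(s,U)$ with nodes in $[0,1]$. It also contains the DDPM sampler \cite{HJA20}, which in these variables is
$$
U_{k+1}=\frac{s_k}{s_{k+1}}U_k+\frac{s_{k+1}^2-s_k^2}{s_{k+1}}\,m(s_k,U_k)+\Big(1-\frac{s_k^2}{s_{k+1}^2}\Big)^{1/2}\xi_k.
$$

\begin{proposition}
Let $S=S_1\cup S_2$ with $D:=\dist(S_1,S_2)>2\delta$. Suppose that there is $p_0>0$ such that $\mP(\dist(\hat Y,S_i)\le\delta)\ge p_0$ for $i=1,2$ and all large $M$. Then there is $C$ such that, for large $M$,
$$
\mP\big(d_S(\hat Y)\ge\delta\big)\ge\exp\big(-CM^{2\alpha/(2\alpha+1)}\big).
$$
\end{proposition}
\begin{proof}
By \eqref{Cov}, $m(s,\cdot)$ is $sK^2$-Lipschitz. Induction over the stages shows that step $k$ is Lipschitz in $U_k$ with constant $(1+BK^2s_{k+1}h_k)^p$. By the first bound in Lemma \ref{Sum}, the product of these constants is at most $\e^{Cv}$. Hence $f:=\dist(\hat Y,S_1)$ is an $L$-Lipschitz function of the standard normal vector $(U_0,\xi_0,\dots,\xi_{n-1})$, with $L=\sqrt M\,s_nK^2\e^{Cv}$.

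By assumption, $p_1:=\mP(f\le\delta)\in[p_0,1-p_0]$. Let $\Psi$ be the standard normal distribution function. The Gaussian isoperimetric inequality \cite{Bo75} states that the open $\eps$-neighborhood of a set of Gaussian measure $p_1$ has measure at least $\Psi(\Psi^{-1}(p_1)+\eps)$. Taking $\eps=(D-2\delta)/L$ gives
$$
\mP(\delta<f<D-\delta)\ge c/L.
$$
On this event $d_S(\hat Y)>\delta$, and the proof is complete.
\end{proof}

\end{document}
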